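# CONVEX ITERATION PROCESSES FOR COMMON FIXED POINTS OF NONEXPANSIVE MAPPINGS: AN EXACT CRITERION AND THE ROLE OF CLOSED FACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider finitely or countably many nonexpansive self-mappings, with a common fixed point, of a closed convex subset of a uniformly smooth Banach space. We show that evaluations and convex combinations can approximate a common fixed point from every starting point if and only if every nonempty invariant closed convex set contains one. A single explicit viscosity process converges strongly for all such families. A two-step process of Ishikawa type converges for all such pairs exactly when the faces of the unit ball generated by unit vectors are closed. In any Banach space with closed faces, including every finite-dimensional space, the condition on invariant sets can replace strict convexity in Bruck's lemma on convex combinations. In every other Banach space we construct a pair which satisfies the condition, but on which all convex processes of bounded memory fail from a suitable starting point.

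## 1. Introduction and Preliminaries

Throughout, $E$ is a real Banach space with closed unit ball $B$ and normalized duality mapping $J$, and $C\subset E$ is nonempty, closed and convex. A mapping $T:C\to C$ is *nonexpansive* if it is $1$-Lipschitz, and $F(T)$ is its fixed point set. We write $\Pi_C$ for the self-mappings of $C$ with Lipschitz constant less than $1$. The sequence $\{\alpha_n\}\subset(0,1)$ always satisfies

$$\alpha_n\to0,\qquad \sum\alpha_n=\infty,\qquad \sum|\alpha_{n+1}-\alpha_n|<\infty .$$

The viscosity method goes back to Halpern [8] and Moudafi [12]. For one mapping, Xu obtained the following result.

**Theorem 1.1** (Xu [18]). *Let $E$ be uniformly smooth, let $T:C\to C$ be nonexpansive with $F=F(T)\ne\emptyset$, and let $f\in\Pi_C$. For every $x_0\in C$, the sequence $x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Tx_n$ converges strongly to the unique solution $q$ of*

$$q\in F,\qquad \langle q-f(q),J(q-p)\rangle\le0\quad\text{for all }p\in F.\tag{1.1}$$

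For two mappings, Qin, Su and Wu studied the process

$$\begin{cases}z_n=\gamma_nx_n+(1-\gamma_n)T_2x_n,\\ y_n=\beta_nx_n+(1-\beta_n)T_1z_n,\\ x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)y_n.\end{cases}\tag{1.2}$$

**Theorem 1.2** (Qin, Su and Wu [14]). *Let $E$ be uniformly smooth, let $f\in\Pi_C$, and let $T_1,T_2:C\to C$ be nonexpansive with*

$$F(T_1T_2)=F(T_1)\cap F(T_2)\ne\emptyset.\tag{1.3}$$

*If $\{\beta_n\},\{\gamma_n\}\subset[0,1]$ are null sequences of bounded variation, then (1.2) converges strongly to a common fixed point.*

Hypotheses such as (1.3), which also appear in Bauschke [3], assume that the common fixed points are the fixed points of one mapping. The usual way to prove such an identity is the following lemma.

**Theorem 1.3** (Bruck [4]). *Let $E$ be strictly convex and let $T_1,T_2,\dots:C\to C$ be nonexpansive with a common fixed point. If $\lambda_i>0$ and $\sum\lambda_i=1$, then $F(\sum\lambda_iT_i)=\bigcap F(T_i)$.*

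Without strict convexity, Ishikawa [10] and Suzuki [15] obtained strong convergence for commuting mappings of compact sets. In uniformly smooth spaces, Domínguez Benavides, López Acedo and Xu [6] and Aleyner and Reich [1] treated commutative semigroups under uniform asymptotic regularity.

Some hypothesis is needed even in a smooth plane. Suppose that the unit circle contains a segment $[a,b]$, $a\neq b$, and let $\ell$ be the norm-one functional equal to $1$ on it. The mappings $x\mapsto\ell(x)a$ and $x\mapsto\ell(x)b$ have $0$ as their only common fixed point. Both leave $[a,b]$ invariant, so evaluations and convex combinations never lead out of that segment.

Our purpose is to find the exact hypothesis, and to determine how complicated a process must be to converge under it.

From now on, $T_1,T_2,\dots$ is a finite or countable family of nonexpansive self-mappings of $C$ with $F=\bigcap F(T_i)\ne\emptyset$. A subset of $C$ is *invariant* if every $T_i$ maps it into itself. The following is the version for families of Bruck's conditional fixed point property [4, 5].

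**(H)** *Every nonempty closed convex invariant subset of $C$ meets $F$.*

A *convex process* from $x_0\in C$ is a sequence $\{x_n\}$, together with nonempty index sets $M_n$, such that

$$M_0=\{0\},\qquad M_{n+1}\subset M_n\cup\{n+1\},\qquad x_{n+1}\in\operatorname{co}\{x_k,\ T_ix_k:\ k\in M_n,\ i\ge1\}.$$

It has *memory at most $m$* if $|M_n|\le m$ for all $n$. The coefficients and the sets $M_n$ may depend on the mappings in any way.

Once intermediate points are listed as terms, the Mann, Ishikawa and Halpern iterations are convex processes of bounded memory, whatever their control sequences. For example, (1.2) with $f\equiv x_0$ has memory at most $3$. Methods that use extrapolation or projections onto auxiliary sets are not covered by this definition.

We study two processes. The first is for pairs and has constants $\beta,\gamma\in(0,1)$:

$$\begin{cases}z_n=\gamma x_n+(1-\gamma)T_2x_n,\\ y_n=\beta z_n+(1-\beta)T_1z_n,\\ x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)y_n.\end{cases}\tag{1.4}$$

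Thus $y_n=S_1S_2x_n$, where $S_1=\beta I+(1-\beta)T_1$ and $S_2=\gamma I+(1-\gamma)T_2$.

For the second, put $T_0=I$, and put $T_i=I$ for indices beyond a finite family. For $k\ge1$ define recursively

$$W_k=\tfrac12(T_iW_a+T_jW_b)\quad\text{if }k=2^a3^b5^i7^j\text{ with }a,b\ge1,\ i,j\ge0,$$

and $W_k=I$ for all other $k$. Let $W=\sum_{k\ge1}2^{-k}W_k$. The process is

$$\begin{cases}y_n=2^{-n}x_n+\sum_{k=1}^n2^{-k}W_kx_n,\\ x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)y_n.\end{cases}\tag{1.5}$$

Its $n$th step requires at most $2n$ evaluations of the $T_i$.

In a uniformly smooth space, (H) turns out to be necessary and sufficient for (1.5) to converge to a common fixed point for all $x_0$ and $f$. Whether (1.4) can take its place depends on the following geometric property.

A *face* of $B$ is a convex subset which contains both endpoints of a segment in $B$ whenever it contains an interior point of that segment. For $\|e\|=1$ and $0<s<1$, put

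$$\Phi_s(e)=\{a\in B:\|e-sa\|\le1-s\},\qquad \Phi(e)=\bigcup_{0<s<1}\Phi_s(e).$$

We say that $E$ *has closed faces* if $\Phi(e)$ is closed for every unit vector $e$. The next lemma is of a standard kind in convexity theory (compare [2]).

**Lemma 1.1.** *The set $\Phi(e)$ is the smallest face of $B$ containing $e$. If $\|\ell\|=\ell(e)=1$, then $\ell=1$ on $\Phi(e)$. Moreover, $\Phi(e)$ is closed if and only if $\Phi(e)=\Phi_s(e)$ for some $s$.*

*Proof.* The sets $\Phi_s(e)$ are closed and convex, contain $e$, and increase as $s$ decreases. Suppose that $\lambda a+(1-\lambda)b\in\Phi_s(e)$, where $a,b\in B$ and $0<\lambda<1$. Then

$$\|e-s\lambda a\|\le1-s+s(1-\lambda)=1-s\lambda,\tag{1.6}$$

so $a\in\Phi_{s\lambda}(e)$. Hence $\Phi(e)$ is a face. If $a\in\Phi_s(e)$, then $e=sa+(1-s)b$ for some $b\in B$. Therefore $\ell(a)=1$, and $a$ belongs to every face containing $e$.

If $\Phi(e)=\Phi_s(e)$, it is closed. Conversely, suppose that $\Phi(e)$ is closed and that there are $a_n\in\Phi(e)\setminus\Phi_{4^{-n}}(e)$ for all $n\ge1$. Then $\sum2^{-n}a_n\in\Phi_s(e)$ for some $s$. By (1.6), $a_n\in\Phi_{s2^{-n}}(e)$, which is impossible for large $n$. ∎

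Strictly convex spaces have closed faces. So does every space whose unit sphere contains no infinite-dimensional convex set, because finite-dimensional faces are closed. The space $c_0$ also has closed faces: there $\Phi(e)$ consists of the $a\in B$ that agree with $e$ at its coordinates of modulus $1$. The point $e=(2^{-n})_{n\ge1}$ shows that $\ell_1$ does not have closed faces. A uniformly smooth space without closed faces is given in Remark 2.6.

We shall also use three known results. The first is Ekeland's principle for the function $p\mapsto\|x-p\|$.

**Lemma 1.2** (Ekeland [7]). *If $A\subset E$ is nonempty and closed and $x\in E$, there is $p\in A$ such that $\|x-p'\|+\|p'-p\|>\|x-p\|$ for all $p'\in A\setminus\{p\}$.*

**Lemma 1.3** (Ishikawa [9]). *If $V$ is a nonexpansive self-mapping of a compact convex subset of $E$, then every sequence $x_{n+1}=\frac12(x_n+Vx_n)$ in that set converges to a fixed point of $V$.*

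A semigroup is *left reversible* if any two of its right ideals intersect. Commutative semigroups and groups are examples.

**Lemma 1.4** (Lim [11]). *A left reversible semigroup of nonexpansive self-mappings of a nonempty weakly compact convex set with normal structure has a common fixed point.*

## 2. Main Results

**Theorem 2.1.** *Let $E$ be a Banach space and let $T_1,T_2,\dots:C\to C$ be a finite or countable nonexpansive family satisfying (H).*

(a) *$F(W)=F$.*

(b) *If $E$ has closed faces, then $F(\sum\lambda_iT_i)=F$ whenever $\lambda_i>0$ and $\sum\lambda_i=1$.*

(c) *If $E$ has closed faces and the family is finite, then the product, in any order, of the mappings $S_i=\beta_iI+(1-\beta_i)T_i$, $0<\beta_i<1$, has fixed point set $F$.*

*Proof.* For $p\in F$, all the points $T_ix$ and $W_kx$ lie within distance $\|x-p\|$ of $p$. Hence the series converge. All the mappings in the statement are nonexpansive and fix $F$ pointwise.

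(a) Let $x=Wx$. For every $p\in F$,

$$\|x-p\|\le\sum_k2^{-k}\|W_kx-p\|\le\|x-p\|,$$

so $\|W_kx-p\|=\|x-p\|$ for all $k$. By construction, $\{W_kx:k\ge1\}$ contains $x$, is invariant, and contains the midpoint of any two of its points. Its closure $D$ is therefore closed, convex and invariant, and

$$\|y-p\|=\|x-p\|\qquad(y\in D,\ p\in F).$$

By (H) we may take $y=p\in D\cap F$. This gives $x=p\in F$.

(b) and (c). Suppose that $x\notin F$ is fixed by the mapping in question. Choose $p\in F$ by Lemma 1.2 with $A=F$. After a translation and a dilation, we may assume that $p=0$ and $\|x\|=1$. Put $\Phi=\Phi(x)$.

We claim that there are unit vectors $x_i\in C$, only finitely many of them distinct, such that

$$x_1=x,\qquad\Phi(x_i)=\Phi,\qquad T_ix_i\in\Phi\quad\text{for all }i.\tag{2.1}$$

In case (b), take $x_i=x$. Since $x=\sum\lambda_iT_ix$ and $T_ix\in B$, every $T_ix$ lies in the face $\Phi$.

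In case (c), relabel so that $x=S_N\cdots S_1x$, and put $x_1=x$ and $x_{i+1}=S_ix_i$. The norms $\|x_i\|$ do not increase and $x_{N+1}=x_1$, so they all equal $1$. The identity $x_{i+1}=\beta_ix_i+(1-\beta_i)T_ix_i$ gives $x_i,T_ix_i\in\Phi(x_{i+1})$. Hence

$$\Phi(x_1)\subset\Phi(x_2)\subset\dots\subset\Phi(x_{N+1})=\Phi(x_1),$$

and (2.1) follows.

By Lemma 1.1 there is one $s\in(0,1)$ with $\Phi_s(x_i)=\Phi$ for all $i$. Consider

$$D=C\cap s\Phi .$$

This set is closed and convex, and it contains $sx$. Every $y\in D$ satisfies

$$\|y\|=s,\qquad\|x_i-y\|\le1-s.\tag{2.2}$$

Since $T_i0=0$, it follows that $\|T_iy\|\le s$ and $\|T_ix_i-T_iy\|\le1-s$. Thus

$$T_ix_i=s\,\frac{T_iy}{s}+(1-s)\,\frac{T_ix_i-T_iy}{1-s}$$

expresses a point of the face $\Phi$ as a proper convex combination of two points of $B$. Consequently $T_iy/s\in\Phi$, and $D$ is invariant.

By (H) there is $p'\in D\cap F$. By (2.2), $p'\ne0$ and $\|x-p'\|+\|p'\|\le1=\|x\|$. This contradicts the choice of $p$. ∎

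The proof of (b) uses (H) only for the set $D$. In a strictly convex space $D$ is an invariant singleton, so it meets $F$ automatically. The argument therefore contains Theorem 1.3.

**Theorem 2.2.** *Let $E$ be uniformly smooth and let $T_1,T_2,\dots:C\to C$ be a finite or countable nonexpansive family with $F\ne\emptyset$. The following are equivalent.*

(i) *Condition (H) holds.*

(ii) *For every $x_0\in C$, some convex process from $x_0$ has a weak cluster point in $F$.*

(iii) *For every $x_0\in C$ and $f\in\Pi_C$, the process (1.5) converges strongly to a solution of (1.1).*

*If $E$ has closed faces, then for any fixed $\lambda_i>0$ with $\sum\lambda_i=1$ they are also equivalent to*

(iv) *$F(\sum\lambda_iT_i)=F$.*

*If $E$ has closed faces and the family is a pair, then for any fixed $\beta,\gamma\in(0,1)$ they are also equivalent to each of*

(v) *$F(S_1S_2)=F$;*

(vi) *for every $x_0\in C$ and $f\in\Pi_C$, the process (1.4) converges strongly to a solution of (1.1).*

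*Proof.* We first show that (i) implies (iii). Let $\alpha<1$ be a Lipschitz constant of $f$ and fix $p\in F$. Since $\|y_n-p\|\le\|x_n-p\|$, induction gives

$$\|x_n-p\|\le R:=\max\Big\{\|x_0-p\|,\frac{\|f(p)-p\|}{1-\alpha}\Big\}.$$

Therefore

$$\|y_n-Wx_n\|=\Big\|\sum_{k>n}2^{-k}(x_n-W_kx_n)\Big\|\le2^{1-n}R.$$

Define $x_0'=x_0$ and $x'_{n+1}=\alpha_nf(x'_n)+(1-\alpha_n)Wx'_n$. By Theorems 1.1 and 2.1(a), $\{x_n'\}$ converges strongly to the solution of (1.1). The numbers $d_n=\|x_n-x_n'\|$ satisfy

$$d_{n+1}\le(1-(1-\alpha)\alpha_n)d_n+2^{1-n}R.$$

As $\sum\alpha_n=\infty$, we get $\limsup d_n\le\sum_{k\ge N}2^{1-k}R$ for every $N$. Hence $d_n\to0$, which proves (iii).

Each of (iii) and (vi) implies (ii): take $f\equiv x_0$ and list the intermediate points. Next, a convex process that starts in a closed convex invariant set stays in that set, which is weakly closed. So (ii) implies (i).

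Now let $E$ have closed faces. By Theorem 2.1, (i) implies (iv) and (v). By Theorem 1.1, (v) implies (vi).

Finally, assume (iv), and let $D$ be a closed convex invariant set containing a point $x_0$. Apply Theorem 1.1 with $T=\sum\lambda_iT_i$ and $f\equiv x_0$. The iterates stay in $D$ and converge to a point of $F$. This proves (i). ∎

Thus, in uniformly smooth spaces with closed faces, hypothesis (1.3) for the averaged mappings is necessary for convex processes to succeed from all starting points. The next theorem shows that one nonclosed face changes the situation completely.

**Theorem 2.3.** *Let $E$ be any Banach space that does not have closed faces. There are a compact convex set $C\subset E$, a unit vector $e\in C$ and nonexpansive mappings $T_1,T_2:C\to C$ such that:*

(a) *$F(T_1)\cap F(T_2)=\{0\}$ and (H) holds;*

(b) *for every $m\geq1$, every convex process from $e$ with memory at most $m$ satisfies $\|x_n\|\ge1/(2m)$ for all $n$.*

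*Proof.* Choose a unit vector $e$ for which $\Phi=\Phi(e)$ is not closed, and choose $\ell\in E^*$ with $\|\ell\|=\ell(e)=1$. We shall attach approximate coordinates to the vertices of binary trees. The mappings will lower $\ell$ only when the root of a tree has been reached, and reaching the root of a tall tree will require much memory.

*Step 1. Approximate coordinates.* For $v=1,2,\dots$ we construct $\eta_v>0$, $a_v\in\Phi$ and $\varphi_v\in E^*$ with $\|\ell-\varphi_v\|=1$. We write

$$u_v=\eta_v(a_v-e),\qquad\sigma_v=\varphi_v(u_v),$$

and we shall have $\sigma_v>0$. Suppose that these have been chosen for all $w<v$. Put

$$\eta_v=10^{-2}\,4^{-v}\min\{1,\sigma_1,\dots,\sigma_{v-1}\}.\tag{2.3}$$

For $w<v$ choose $s_w$ with $a_w\in\Phi_{s_w}(e)$, and let $L=1+\sum_{w<v}1/s_w$. Choose $s\in(0,1)$ with $\eta_v(1/s-1)\ge40L$.

By Lemma 1.1 there is $a_v\in\Phi\setminus\Phi_s(e)$. Take a norm-one functional $\psi$ with $\psi(e-sa_v)>1-s$, and set $\varphi_v=\ell-\psi$. Since $\ell=1$ on $\Phi$, we have $\varphi_v\ge0$ on $\Phi$, and

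$$\varphi_v(e)<s\,\varphi_v(a_v),\qquad s_w\,\varphi_v(a_w)\le\varphi_v(e)\quad(w<v).$$

The first inequality gives $\sigma_v>40L\varphi_v(e)\ge0$. The second gives $|\varphi_v(u_w)|\le\varphi_v(e)/s_w$. Hence

$$\varphi_v(e)+\sum_{w<v}|\varphi_v(u_w)|\le L\varphi_v(e)<\sigma_v/40 .$$

This completes the construction. Since $\|\varphi_v\|\le2$ and $\|u_w\|\le2\eta_w$, (2.3) also gives $\sigma_v<1$ and

$$\sum_{w>v}|\varphi_v(u_w)|\le4\sum_{w>v}\eta_w<\sigma_v/40 .$$

Put $\xi_v=\varphi_v/\sigma_v$. If

$$y=te+\sum_v\omega_vu_v,\qquad t,\omega_v\in[0,1],\tag{2.4}$$

then the preceding estimates show that

$$\ell(y)=t,\qquad|\xi_v(y)-\omega_v|\le1/20\quad\text{for all }v.\tag{2.5}$$

*Step 2. The set and the mappings.* Divide the positive integers into consecutive blocks $V_1,V_2,\dots$ with $|V_j|=2^{j+1}-1$. Regard $V_j$ as a complete binary tree of height $j$, numbered level by level from the leaves to the root. Let $b_j$ be its first leaf and $r_j$ its root.

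Let $C$ be the set of points (2.4) with $\sum_{v\in V_j}\omega_v\le1$ for every $j$. It is convex and contains $0$ and $e$. It is compact because $\sum\|u_v\|<\infty$. Representations of points of $C$ are always understood to satisfy these constraints.

Put $\chi(t)=\min\{1,\max\{0,t\}\}$. Define $g_{b_j}=0$ and

$$g_v(y)=\begin{cases}\chi\big(20\,\xi_{v-1}(y)-18\big)&\text{if $v\in V_j$ is a leaf other than $b_j$},\\ \chi\big(20\min\{\xi_{v'}(y),\xi_{v''}(y)\}-8\big)&\text{if $v$ has children $v',v''$}.\end{cases}$$

Also put

$$h_j(y)=\chi\big(\min\{20\,\xi_{r_j}(y)-18,\ \ell(y)-1/j\}\big),\qquad\theta_j=2^{-r_j}\sigma_{r_j}/20 .$$

Note that $\sum\theta_j<1$. The two mappings are

$$T_1y=\ell(y)e+\sum_vg_v(y)u_v,$$

$$T_2y=\Big(\ell(y)-\sum_j\theta_jh_j(y)\Big)e+\sum_j\chi(j\ell(y))\,u_{b_j}.$$

Both fix $0$, and neither increases $\ell$. Since $0\le h_j\le\ell$ on $C$, we have $T_2(C)\subset C$.

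Let $y\in C$ be represented by (2.4), and suppose that $g_v(y)>0$. If $v$ is a leaf, then $\omega_{v-1}>0.85$ by (2.5). Otherwise $\omega_{v'},\omega_{v''}>0.35$. The coefficients in one tree have sum at most $1$, so at most one $g_v(y)$ is positive in each tree. Hence $T_1(C)\subset C$.

*Step 3. Nonexpansiveness.* Call $g:E\to\mathbb R$ *admissible* if $\ell-g$ is $1$-Lipschitz. Constants, $\ell$ and all the $\varphi_v$ are admissible. Admissibility is preserved by adding constants, by multiplying by numbers in $[0,1]$, and by taking finite maxima and minima.

For admissible $g$ and $a\in B$, the mapping

$$N(g,a)y=\ell(y)e+\tfrac12g(y)(a-e)$$

is nonexpansive. Indeed, let $A$ and $A'$ be the increments of $\ell$ and $\ell-g$ between two points. The increment of $N(g,a)$ is $\frac12(A+A')e+\frac12(A-A')a$, whose norm is at most $\max\{|A|,|A'|\}$.

By (2.3), we have $20\cdot2^{v+1}\eta_v\le\sigma_w$ for $w<v$, and $v\,2^{v+1}\eta_v\le1$. Since also $j\le b_j$ and $\sigma_{r_j}<1$, the functions

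$$2^{v+1}\eta_vg_v,\qquad 2^{b_j+1}\eta_{b_j}\chi(j\ell),\qquad \sigma_{r_j}h_j/20$$

are admissible. Now

$$T_1=\sum_v2^{-v}N(2^{v+1}\eta_vg_v,a_v),\qquad T_2=\sum_v2^{-v}N_v,$$

where

$$N_{b_j}=N\big(2^{b_j+1}\eta_{b_j}\chi(j\ell),a_{b_j}\big),\qquad N_{r_j}=N(\sigma_{r_j}h_j/20,-e),$$

and $N_v=N(0,e)$ for all other $v$. So $T_1$ and $T_2$ are nonexpansive.

*Step 4. Proof of (a).* Let $D\subset C$ be nonempty, closed, convex and invariant. Put $t=\min_D\ell$ and $D'=\{y\in D:\ell(y)=t\}$. The set $D'$ is nonempty and convex. It is invariant because neither mapping increases $\ell$.

Suppose that $t>0$, and fix $j>1/t$. Say that a point *shows* $v\in V_j$ if it has a representation with $\omega_v=1$. By (2.5) and the definitions:

- if $y\in D'$, then $T_2y$ shows $b_j$;
- if $y$ shows a leaf other than the last, then $T_1y$ shows the next leaf;
- if $y'$ and $y''$ show the two children of $v$, then $T_1\big(\frac12(y'+y'')\big)$ shows $v$.

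It follows that some $y\in D'$ shows $r_j$. Then $h_j(y)>0$, so $\ell(T_2y)<t$, a contradiction.

Therefore $t=0$, and $T_2y=0$ for $y\in D'$. Thus every such $D$ contains $0$, which proves (H). Applying this to invariant singletons gives $F=\{0\}$.

*Step 5. Proof of (b).* Consider a convex process from $e$ with memory at most $m$, and fix $j$. Say that $y\in C$ *carries* $v\in V_j$ if $\xi_v(y)>0.4$. By (2.5), a point carries at most two vertices of $V_j$, and $e$ carries none.

Let $P_n$ be the set of vertices of $V_j$ carried by at least one $x_k$ with $k\in M_n$. Then $P_0=\emptyset$ and $|P_n|\le2m$. We claim that

$$\text{if }v\in P_{n+1}\setminus P_n\text{ is not a leaf, then both children of $v$ belong to }P_n.\tag{2.6}$$

Such a vertex is carried by $x_{n+1}$. Since $\xi_v$ is linear and $v\notin P_n$, it is carried by $T_1x_k$ or $T_2x_k$ for some $k\in M_n$. The coefficient of $u_v$ in $T_2x_k$ is zero, so (2.5) excludes the second possibility. The first forces $g_v(x_k)>0$, and then $x_k$ carries both children. This proves (2.6).

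We now use the pebbling argument of Paterson and Hewitt [13]. Suppose that $r_j$ belongs to one of the sets $P_n$. Then there is a first index $n+1$ such that every path from a leaf to the root meets $P_{n+1}$. Choose such a path $v_0,v_1,\dots,v_j$ that misses $P_n$. By (2.6), none of $v_1,\dots,v_j$ belongs to $P_{n+1}$.

For each $i=1,\dots,j$, the subtree rooted at the child of $v_i$ other than $v_{i-1}$ must therefore meet $P_{n+1}$. These subtrees are disjoint, so $j\le2m$.

Consequently $h_j(x_k)=0$ whenever $j>2m$ and $k\in M_n$. Put $\tau=1/(2m)$. If $k\in M_n$ and $t=\ell(x_k)\ge\tau$, then $\ell(T_1x_k)=t$ and

$$\ell(T_2x_k)\ge t-\sum_{j\le2m}\theta_j\max\{0,t-1/j\}\ge t-(t-\tau)=\tau .$$

Since $\ell(x_0)=1$, induction gives $\|x_n\|\ge\ell(x_n)\ge\tau$ for all $n$. ∎

Together, these theorems characterize the spaces in which the classical processes suffice.

**Corollary 2.4.** *Fix $\beta,\gamma\in(0,1)$. For a Banach space $E$ the following are equivalent, where "pair" means a pair of nonexpansive self-mappings of a nonempty closed convex subset of $E$.*

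(i) *$E$ has closed faces.*

(ii) *Every pair with (H) satisfies $F\big(\frac12(T_1+T_2)\big)=F(T_1)\cap F(T_2)$.*

(iii) *Every pair with (H) satisfies $F(S_1S_2)=F(T_1)\cap F(T_2)$.*

(iv) *For every pair with (H) on a compact convex set, and every starting point, some convex process of bounded memory has a common fixed point as a cluster point.*

*If $E$ is uniformly smooth, they are also equivalent to*

(v) *for every pair with (H), and all $x_0$ and $f$, the process (1.4) converges strongly to a common fixed point.*

*Proof.* By Theorem 2.1, (i) implies (ii) and (iii). Each of these implies (iv) by Lemma 1.3, applied to $\frac12(T_1+T_2)$ or to $S_1S_2$. By Theorem 2.3, (iv) implies (i). In the uniformly smooth case, (i) implies (v) by Theorem 2.2, and (v) implies (iv) on taking $f\equiv x_0$. ∎

**Corollary 2.5.** *Let $T_1,T_2,\dots:C\to C$ be a finite or countable nonexpansive family with $F\ne\emptyset$. Suppose that the mappings commute or, more generally, generate a left reversible semigroup.*

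(a) *If $E$ is uniformly smooth, then (1.5) converges strongly to the solution of (1.1) for all $x_0\in C$ and $f\in\Pi_C$.*

(b) *If $E$ is finite-dimensional, with any norm, and $\lambda_i>0$, $\sum\lambda_i=1$, then $F(\sum\lambda_iT_i)=F$. Moreover, $x_{n+1}=\frac12\big(x_n+\sum\lambda_iT_ix_n\big)$ converges to a point of $F$ for every $x_0\in C$.*

*Proof.* In both cases $E$ is reflexive and has normal structure; for uniformly smooth spaces see [17]. Intersect a nonempty closed convex invariant set with a sufficiently large closed ball centered at a point of $F$. The intersection is nonempty, weakly compact, convex and invariant, so it meets $F$ by Lemma 1.4. Hence (H) holds.

Part (a) now follows from Theorem 2.2. Part (b) follows from Theorem 2.1 and from Lemma 1.3, applied on the intersection of $C$ with such a ball containing $x_0$. ∎

Part (a) requires no strict convexity, compactness or uniform asymptotic regularity.

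**Remark 2.6.** Theorem 2.3 applies to some uniformly smooth spaces. Let $e_0,e_1,\dots$ be the usual basis of $\ell_2$, and let

$$K=\{x:x_0=0,\ |x_n|\le2^{-n}\text{ for }n\ge1\}.$$

Renorm $\ell_2$ so that its unit ball is $B_{\ell_2}+K$. The dual norm $\|x\|_2+\sum_{n\ge1}2^{-n}|x_n|$ is uniformly convex, so the new norm is uniformly smooth. The set $e_0+K$ is a face of the new ball.

For $e=e_0+\sum_{n\ge1}(1-1/n)2^{-n}e_n$, the face $\Phi(e)$ contains every point of $e_0+K$ that differs from $e$ in finitely many coordinates. It does not contain $e_0$, so it is not closed. For the resulting pair, (1.5) converges strongly to $0$, while every convex process from $e$ of bounded memory stays away from $0$.

**Remark 2.7.** The term $z_n$ in the second line of (1.4) cannot be replaced by $x_n$ as in (1.2). In the smooth plane of Section 1, let $[a,b]$ be a maximal segment of the unit circle, and put

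$$T_1y=\ell(y)a,\qquad T_2y=\max\{0,1-\|a-y\|\}\,b .$$

Maximality gives $\|a-tb\|>1-t$ for $0<t\le1$. Hence $T_2^ny\to0$ for every $y$, so (H) holds and $F=\{0\}$. Yet (1.2) with $x_0=a$ and $f\equiv a$ remains at $a$ for every choice of controls.

**Remark 2.8.** Corollary 2.5(b) fails in general Banach spaces, even under (H). On $L^1[0,1]$ let $h(y)=\max\{0,1-\|\mathbf 1-y\|\}$ and

$$T_1y=2\cdot\mathbf 1_{[0,\,h(y)/2]},\qquad T_2y=2\cdot\mathbf 1_{[1-h(y)/2,\,1]}.$$

These mappings are nonexpansive, and $T_iT_j=0$ for $i,j\in\{1,2\}$. So they commute, satisfy (H), and have $F=\{0\}$. However, $\frac12(T_1+T_2)$ fixes $\mathbf 1$. A related example for one-parameter semigroups is due to Suzuki [16].

## References

[1] A. Aleyner, S. Reich, An explicit construction of sunny nonexpansive retractions in Banach spaces, Fixed Point Theory Appl. 2005 (2005), 295–305.

[2] E. M. Alfsen, Compact Convex Sets and Boundary Integrals, Springer, 1971.

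[3] H. H. Bauschke, The approximation of fixed points of compositions of nonexpansive mappings in Hilbert space, J. Math. Anal. Appl. 202 (1996), 150–159.

[4] R. E. Bruck, Properties of fixed-point sets of nonexpansive mappings in Banach spaces, Trans. Amer. Math. Soc. 179 (1973), 251–262.

[5] R. E. Bruck, A common fixed point theorem for a commuting family of nonexpansive mappings, Pacific J. Math. 53 (1974), 59–71.

[6] T. Domínguez Benavides, G. López Acedo, H. K. Xu, Construction of sunny nonexpansive retractions in Banach spaces, Bull. Austral. Math. Soc. 66 (2002), 9–16.

[7] I. Ekeland, On the variational principle, J. Math. Anal. Appl. 47 (1974), 324–353.

[8] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967), 957–961.

[9] S. Ishikawa, Fixed points and iteration of a nonexpansive mapping in a Banach space, Proc. Amer. Math. Soc. 59 (1976), 65–71.

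[10] S. Ishikawa, Common fixed points and iteration of commuting nonexpansive mappings, Pacific J. Math. 80 (1979), 493–501.

[11] T.-C. Lim, Characterizations of normal structure, Proc. Amer. Math. Soc. 43 (1974), 313–319.

[12] A. Moudafi, Viscosity approximation methods for fixed-points problems, J. Math. Anal. Appl. 241 (2000), 46–55.

[13] M. S. Paterson, C. E. Hewitt, Comparative schematology, in: Record of the Project MAC Conference on Concurrent Systems and Parallel Computation, ACM, 1970, 119–127.

[14] X. Qin, Y. Su, C. Wu, Strong convergence theorems for nonexpansive mappings by viscosity approximation methods in Banach spaces, Math. J. Okayama Univ. 50 (2008), 113–125.

[15] T. Suzuki, Strong convergence theorems for infinite families of nonexpansive mappings in general Banach spaces, Fixed Point Theory Appl. 2005 (2005), 103–123.

[16] T. Suzuki, An example for a one-parameter nonexpansive semigroup, arXiv:math/0404306.

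[17] B. Turett, A dual view of a theorem of Baillon, in: Nonlinear Analysis and Applications, Dekker, 1982, 279–286.

[18] H. K. Xu, Viscosity approximation methods for nonexpansive mappings, J. Math. Anal. Appl. 298 (2004), 279–291.
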